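# A trade-off between variables and constraints in relaxations of binary polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multilinear polytope of degree $r$ in $n$ binary variables has an exact linear formulation with $2^n$ inequalities in fewer than $2^n$ variables. We prove that, for fixed $r\ge 2$ and large $n$, limiting the number of variables to $2^{cn}$, for a small constant $c=c(r)>0$, raises the number of constraints to $2^{\Omega(n^r)}$. The auxiliary variables are arbitrary, each constraint may be the projection of a semidefinite system of order $2^{cn}$, and the formulation may have a sufficiently small constant relative error. For such an error the exponent is optimal up to a constant factor, and it is attained without auxiliary variables. It follows that, for $r\ge3$ and a small constant $\gamma>0$, the products of up to $\gamma n/\log n$ facets of lower degree do not approximate the polytope within this error, even with square multipliers up to total degree $\gamma n$.

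*Key words: binary polynomial optimization; Multilinear polytope; extended formulations; facet multiplication; semidefinite relaxations*

## 1 Introduction

This paper concerns convex relaxations of the binary polynomial program

$$\max\Big\{\sum_{v\in V}a_vz_v+\sum_{e\in E}a_e\prod_{v\in e}z_v:\ z_v\in\{0,1\}\ \ \forall v\in V\Big\},\tag{BP}$$

where $G=(V,E)$ is a hypergraph whose edges have at least two nodes. The largest cardinality of an edge is the *rank* of $G$. With one variable per edge, (BP) becomes the maximization of a linear function over

$$\mathcal S_G=\Big\{z\in\{0,1\}^{V\cup E}:\ z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.$$

Following Del Pia and Khajavirad [7], we call the convex hull of $\mathcal S_G$ the *Multilinear polytope* $\mathrm{MP}_G$. We write $\mathrm{MP}^{n,r}$ when $|V|=n$ and $E$ consists of all sets of cardinality between 2 and $r$. For fixed $r$ this polytope has dimension $\Theta(n^r)$. For $r=2$ it is Padberg's Boolean quadric polytope [22].

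One approach to $\mathrm{MP}_G$ is to generate inequalities in the original space. It is shown in [7] that, under suitable assumptions, the linearized product of two facet-defining inequalities again defines a facet. Section 4.1 of that paper asks how $\mathrm{MP}^{n,r}$ compares with the polytope obtained by multiplying the facets of $\mathrm{MP}^{n,r-1}$ by $z_v$ or $1-z_v$, and it identifies the facets that arise in this way. A broader question lies behind this one. If all facets of lower degree were known and could be multiplied freely, how close would one come to $\mathrm{MP}^{n,r}$?

A second approach is to add variables, as in quadratization [5], in the hierarchies of Sherali and Adams [25] and Lasserre [17], and in the compact formulations for structured hypergraphs [2, 8]. At its last level, the Sherali–Adams hierarchy describes $\mathrm{MP}^{n,r}$ exactly with $2^n$ inequalities in $2^n-1$ variables.

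Two kinds of lower bounds are known. First, the standard Lasserre hierarchy needs linear degree [14, 18, 24]. Second, extended formulations must be large. For linear formulations this was proved in [10] and, for approximations, in [6, 16]. For semidefinite formulations it was proved by Lee, Raghavendra and Steurer [19]. Recently, Kothari and Lin [15] obtained semidefinite bounds of order $\exp(\tilde\Omega(n))$ for approximating constraint satisfaction problems, and exponential bounds appear in [9, 21]. For optimization over the sphere, Ghosh [12] gives an $\exp(\Omega(n))$ bound for fixed lists of inequalities on the moments.

These results do not answer the question above. The degree bounds concern particular starting relaxations. The size bounds cannot exceed $2^n$, and so they say nothing about a family of cutting planes with more than $2^n$ members.

We prove a lower bound far above $2^n$ by counting variables and constraints separately. Fix $r\ge2$ and let $n$ be large. We show that every formulation of $\mathrm{MP}^{n,r}$ with at most $2^{cn}$ variables has at least $2^{cn^r}$ constraints, where $c=c(r)>0$ (Theorem 2). Here a single constraint may be a whole linear or semidefinite extended formulation of size $2^{cn}$, whose own auxiliary variables are not counted. The bound persists if the formulation may overestimate the optimum by a fraction $\varepsilon_0$ of the range of the objective, where $\varepsilon_0>0$ is a small absolute constant.

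For this error, $2^{O(n^r)}$ linear inequalities in the original space suffice. Hence $2^{cn}$ auxiliary variables and semidefinite constraints of order $2^{cn}$ save only a constant factor in the exponent, whereas $2^n$ variables reduce the exponent to $n$. To our knowledge this is new even for exact linear formulations of the Boolean quadric polytope. Trade-offs in which limiting one resource drives another above its trivial upper bound were studied in proof complexity by Razborov [23].

For facet multiplication, the answer to the question above is negative (Theorem 3). For $r\ge 3$ and a small $\gamma>0$, the error stays above $\varepsilon_0$ after one adds all products of up to $\gamma n/\log n$ facets of degree less than $r$, with square multipliers up to total degree $\gamma n$.

The proof combines many instances of a maximum parity problem into one polynomial. The instances are indexed by a binary vector $x$, and their weights are random polynomials of degree $r-1$ in $x$. Each instance has a fractional solution of large value, which a fixed constraint rejects with probability $2^{-\Omega(n)}$. We show that the probability of rejecting a noticeable fraction of these solutions is only $2^{-\Omega(n^r)}$. The bound on the number of variables then limits the effect of the few rejected solutions.

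The estimate for one constraint and one instance belongs to the line of work [9, 15, 19, 21]. In particular, [9] derives exponential bounds from bounded independence, which is also our hypothesis. We claim no priority for that estimate, and we prove it in the form that we need. Our contribution is the passage from the exponent $n$ to the exponent $n^r$.

Section 2 defines formulations and gives the upper bound. Section 3 treats a single constraint, and Section 4 contains the amplification argument. The trade-off and its consequences are proved in Section 5. Section 6 lists what remains open.

## 2 Basic properties of formulations

A *block of order $R$* in $\mathbb R^D$ is a set of the form

$$Q=\{w\in\mathbb R^D:\ \exists w'\text{ such that }(w,w')\in\mathcal L,\ A(w,w')\succeq0\},$$

where $\mathcal L$ is an affine subspace and $A$ is an affine map into the symmetric $R\times R$ matrices. Intersecting a block with an affine subspace gives a block of the same order.

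A *formulation* of $\mathrm{MP}_G$ with $D$ *variables* and $N$ blocks consists of blocks $Q_1,\dots,Q_N\subseteq\mathbb R^D$ and an affine map $\pi$ such that

$$P:=\pi(Q_1\cap\dots\cap Q_N)\supseteq\mathrm{MP}_G .$$

It has *error at most $\varepsilon$* if every affine function $f$ satisfies

$$\sup_P f\le\max_{\mathrm{MP}_G}f+\varepsilon\Big(\max_{\mathrm{MP}_G}f-\min_{\mathrm{MP}_G}f\Big).$$

Thus an exact formulation has error zero.

**Example 1.** *A linear inequality is a block of order one. The projection of a polyhedron defined by $R$ inequalities is a block of order $R$. In particular, $\mathrm{MP}^{n,r}$ is itself one block of order $2^n$. It also has an exact formulation with $2^n-1$ variables and $2^n$ blocks of order one [25]. A lower bound on $N$ beyond $2^n$ therefore needs a limit on both the order and the number of variables.* ◇

**Proposition 1.** *Let $G'$ be a partial hypergraph of $G$, that is, $V(G')\subseteq V(G)$ and $E(G')\subseteq E(G)$. Every formulation of $\mathrm{MP}_G$ with error at most $\varepsilon$ yields one of $\mathrm{MP}_{G'}$ with the same variables and blocks and with error at most $\varepsilon$.*

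*Proof.* Compose $\pi$ with the coordinate projection, which maps $\mathrm{MP}_G$ onto $\mathrm{MP}_{G'}$. □

The upper bound follows from the standard net argument for convex bodies.

**Proposition 2.** *For every hypergraph $G=(V,E)$ and every $\varepsilon>0$, there is a formulation of $\mathrm{MP}_G$ with error at most $\varepsilon$ that consists of at most $(3+2/\varepsilon)^{|V|+|E|}$ linear inequalities in the original space.*

*Proof.* Let $h(a)=\max\{az:z\in\mathrm{MP}_G\}$. Since $\mathrm{MP}_G$ is full-dimensional [7, Proposition 1], $\omega(a)=h(a)+h(-a)$ is a norm. Put $\eta=\varepsilon/(1+\varepsilon)$. The unit sphere of $\omega$ has an $\eta$-net with at most $(1+2/\eta)^{|V|+|E|}$ points, and $1+2/\eta=3+2/\varepsilon$. Impose $a'z\le h(a')$ for every $a'$ in the net.

Let $z$ satisfy these inequalities, and suppose that $\beta=\max\{az-h(a):\omega(a)=1\}$ is positive. Write a maximizer as $a=a'+a''$, with $a'$ in the net and $\omega(a'')\le\eta$. Using $h(a')\le h(a)+h(-a'')$, we obtain

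$$az\le h(a')+h(a'')+\beta\eta\le h(a)+\eta+\beta\eta .$$

Hence $\beta\le\eta/(1-\eta)=\varepsilon$. □

The next lemma combines the factorization theorem of [10, 13] with a rescaling of the kind introduced in [4].

**Lemma 1.** *Let $Q$ be a block of order $R$, and let $W\subseteq Q$ be finite and nonempty. There are positive semidefinite matrices $H(w)$, $w\in W$, of a common order at most $R+1$ and of trace at most $R+1$, with the following property. For every affine function $g$ with $g\ge0$ on $Q$ and $g\le1$ on $W$, there is $Y\succeq0$ such that $\operatorname{tr}Y\le1$ and*

$$g(w)=\operatorname{tr}(YH(w))\qquad\forall w\in W.$$

*Proof.* Among the feasible pairs $(w,w')$, choose one at which $A$ has maximum rank, and let $U$ be the range of this matrix. Taking midpoints shows that the range of $A$ lies in $U$ at every feasible pair. Add to $\mathcal L$ the equations stating that $A$ vanishes on $U^\perp$, and restrict $A$ to $U$. The feasible set is unchanged, and the system is now strictly feasible. By semidefinite duality,

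$$g(w)=\operatorname{tr}(Y'A(w,w'))+\alpha\qquad\forall (w,w')\in\mathcal L,$$

where $Y'\succeq0$ and $\alpha=\inf_Qg\ge0$. Fix a feasible $w'$ for each $w\in W$, and set $H(w)=\operatorname{diag}(A(w,w'),1)$ and $Y=\operatorname{diag}(Y',\alpha)$.

To obtain the trace bounds, compress all matrices to the range of $\sum_wH(w)$. Let $\bar H\succ0$ maximize the determinant over the convex hull of the $H(w)$. Replace $H(w)$ by $\bar H^{-1/2}H(w)\bar H^{-1/2}$ and $Y$ by $\bar H^{1/2}Y\bar H^{1/2}$, so that $\bar H=I$. The derivative of $\log\det((1-t)I+tH(w))$ at $t=0$ is nonpositive, which gives $\operatorname{tr}H(w)\le R+1$. Finally, $\operatorname{tr}Y=\operatorname{tr}(Y\bar H)$ is a convex combination of values of $g$ on $W$. □

We will construct a point that violates each block only slightly. The following lemma makes it feasible for all blocks at once.

**Lemma 2.** *Let $W\subset\mathbb R^D$ be finite and nonempty, with affine hull $\mathcal A$. There is a point $\bar w\in\operatorname{conv}W$ with the following property. Let $Q$ be convex with $W\subseteq Q\subseteq\mathcal A$, let $\hat w\in\mathcal A$, and let $0<\theta<1$. Suppose that $g(\hat w)\ge-\theta/(D+1)$ for every affine $g$ with $g\ge0$ on $Q$ and $\max_Wg=1$. Then $(1-\theta)\hat w+\theta\bar w\in Q$.*

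*Proof.* Take a simplex of maximum volume in $\mathcal A$ with vertices in $W$, and let $\bar w$ be its barycenter. By Cramer's rule, the barycentric coordinates of every point of $W$ lie in $[-1,1]$. Hence every $g$ as in the statement satisfies $g(\bar w)\ge1/(D+1)$, and so it is strictly positive at $w^*=(1-\theta)\hat w+\theta\bar w$.

If $w^*\notin Q$, some affine $g$ that is nonconstant on $\mathcal A$ satisfies $g\ge0$ on $Q$ and $g(w^*)=0$. Since $W$ spans $\mathcal A$, we can scale $g$ so that $\max_Wg=1$. This is a contradiction. □

## 3 Signed distributions that nearly satisfy one block

Let $\mathbb B^m=\{-1,1\}^m$ and $[m]=\{1,\dots,m\}$. Expectations and densities on $\mathbb B^m$ refer to the uniform distribution. For $b\in\mathbb B^m$ and $Z\subseteq[m]$, put $b_Z=\prod_{i\in Z}b_i$. A matrix-valued function on $\mathbb B^m$ has a unique expansion $F(b)=\sum_Z\hat F(Z)b_Z$. We write $F^{\le j}$ for the part with $|Z|\le j$, and

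$$T_\rho F(b)=\sum_Z\rho^{|Z|}\hat F(Z)b_Z .$$

For $0<\rho<1$, the matrix $T_\rho F(b)$ is a convex combination of values of $F$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|F\|_p=(\mathbb E_b\|F(b)\|^p)^{1/p}$.

From now on $m$ is sufficiently large, and we fix

$$\rho=10^{-9},\qquad k=\lceil800\rho^4m\rceil,\qquad\nu=\lfloor\rho^2m/256\rfloor.\tag{1}$$

We have not tried to optimize any constant.

**Lemma 3.** *There are indices $a(i,j)\in[\nu]$, for $i\in[m]$ and $j\in[6]$, with the following property. For $u\in\mathbb B^\nu$, let $\chi_i(u)=\prod_{j=1}^6u_{a(i,j)}$. Then the functions $\chi_Z=\prod_{i\in Z}\chi_i$ with $|Z|\le2k$ are orthonormal.*

*Proof.* It suffices that $\mathbb E_u\chi_Z(u)=0$ whenever $1\le|Z|\le4k$. Choose the indices independently and uniformly. A set $Z$ of size $t$ fails only if its $6t$ indices can be grouped into equal pairs, which has probability at most $(6t/\nu)^{3t}$. The expected number of failing sets is therefore at most

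$$\sum_{t=1}^{4k}\binom mt\Big(\frac{6t}\nu\Big)^{3t}\le\sum_{t=1}^{4k}\Big(\frac{216\,e\,m\,(4k)^2}{\nu^3}\Big)^t.$$

The last fraction tends to $216e\cdot3200^2\cdot256^3\rho^2<1/3$, so the sum is less than one. □

Fix such indices, and write $\chi(u)=(\chi_1(u),\dots,\chi_m(u))$. For $b\in\mathbb B^m$ define

$$\mu_b(u)=\sum_{|Z|\le2k}\rho^{|Z|}b_Z\chi_Z(u).$$

This is a truncated planted density, as in the pseudo-calibration method of [1], and it may take negative values. By Lemma 3,

$$\mathbb E_u\mu_b(u)=1,\qquad\mathbb E_u\big[\mu_b(u)\chi(u)\big]=\rho b.\tag{2}$$

We will show that a block of small order rarely detects the negative values of $\mu_b$. As in [19], we do so by approximating a matrix-valued function by a square of low degree. We begin with functions of one coordinate.

**Lemma 4.** *Let $A,\Delta$ be symmetric matrices with $A\pm\Delta\succeq0$. There is a positive semidefinite matrix $X=(X_{ij})_{i,j\in\{0,1\}}$, with each $X_{ij}$ of the order of $A$, such that $\|X\|^2\le\|A\|^2+\|\Delta\|^2$ and*

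$$A+\rho\sigma\Delta=\sum_{i,j\in\{0,1\}}(2\rho\sigma)^{i+j}X_{ij}\qquad\text{for }\sigma=\pm1 .$$

*Proof.* The matrix $\Delta$ vanishes on the kernel of $A$, so we may assume $A\succ0$. Let $B_\pm=A\pm\rho\Delta$. Then $(1-\rho)A\preceq B_\pm\preceq(1+\rho)A$. The positive definite matrix

$$M=B_-^{-1/2}\big(B_-^{1/2}B_+B_-^{1/2}\big)^{1/2}B_-^{-1/2}$$

satisfies $MB_-M=B_+$. If $M\xi=\lambda\xi$ with $\xi\neq0$, then $\lambda^2\xi^\top B_-\xi=\xi^\top B_+\xi$. Thus $\lambda^2$, and hence $\lambda$, lies between $(1-\rho)/(1+\rho)$ and its reciprocal. Consequently, the symmetric matrix $L=(M-I)(M+I)^{-1}$ has operator norm at most $\rho$.

Let $\Sigma=(I-L)^{-1}B_-(I-L)^{-1}\succ0$. Since $I+L=M(I-L)$, we have $B_\pm=(I\pm L)\Sigma(I\pm L)$. Put $J=L/(2\rho)$ and $X_{ij}=J^i\Sigma J^j$. Then $X\succeq0$, and the required identity holds.

Adding and subtracting the formulas for $B_\pm$ gives

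$$A=\Sigma+L\Sigma L,\qquad\Delta/2=J\Sigma+\Sigma J .$$

The first equation implies $\|\Sigma\|\le\|A\|$. The second implies

$$\|\Delta\|^2/4=2\|J\Sigma\|^2+2\operatorname{tr}(\Sigma\cdot J\Sigma J)\ge2\|J\Sigma\|^2 .$$

Since $J$ has operator norm at most one, we conclude that $\|X\|^2\le\|\Sigma\|^2+3\|J\Sigma\|^2\le\|A\|^2+\|\Delta\|^2$. □

**Lemma 5.** *Let $p\ge0$, and let $F$ map $\mathbb B^p$ to the positive semidefinite matrices of order $R$. There is a positive semidefinite matrix $X=(X_{Z,Z'})_{Z,Z'\subseteq[p]}$, with each $X_{Z,Z'}$ of order $R$, such that $\|X\|\le\|F\|_2$ and*

$$T_\rho F(b)=\sum_{Z,Z'}(2\rho)^{|Z|+|Z'|}\,b_Zb_{Z'}X_{Z,Z'}\qquad\forall b\in\mathbb B^p.\tag{3}$$

*Proof.* We use induction on $p$. For $p=0$, take $X=F$. For $p\ge1$, let $X^\pm$ be the matrices for the restrictions of $F$ to $b_p=\pm1$. Put $A=(X^++X^-)/2$ and $\Delta=(X^+-X^-)/2$. Then

$$T_\rho F(b)=\sum_{Z,Z'\subseteq[p-1]}(2\rho)^{|Z|+|Z'|}\,b_Zb_{Z'}\,(A+\rho b_p\Delta)_{Z,Z'}.$$

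Apply Lemma 4, and let the indices $i$ and $j$ record whether $p$ is added to $Z$ and to $Z'$. This gives (3), with

$$\|X\|^2\le\|A\|^2+\|\Delta\|^2=\tfrac12\big(\|X^+\|^2+\|X^-\|^2\big)\le\|F\|_2^2.\qquad\square$$

**Lemma 6.** *Let $F$ map $\mathbb B^m$ to the positive semidefinite matrices of order $R\le2^k$ and trace at most one. There is a matrix-valued function $S_0$ of degree at most $k$ such that*

$$\|T_\rho F-S_0S_0^\top\|_2\le3\,(R\,2^{-k})^{1/4}.$$

*Proof.* Take $X$ from Lemma 5, so that $\|X\|\le1$, and factor it as $X_{Z,Z'}=C_ZC_{Z'}^\top$. Let $S(b)=\sum_Z(2\rho)^{|Z|}b_ZC_Z$. Then $T_\rho F=SS^\top$, and $\|S(b)\|^2=\operatorname{tr}T_\rho F(b)\le1$. Set $S_0=S^{\le k}$ and $S_1=S-S_0$.

We have $\|C_Z\|^2=\operatorname{tr}X_{Z,Z}\le\sqrt R\,\|X_{Z,Z}\|$. The Cauchy–Schwarz inequality gives

$$\eta:=\sum_{|Z|>k}(12\rho^2)^{|Z|}\|C_Z\|^2\le\sqrt R\,\Big(\sum_{j>k}\binom mj(144\rho^4)^j\Big)^{1/2}\le(R\,2^{-k})^{1/2}\le1 ,$$

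because by (1) the $j$th term of the last sum is at most $(144e\rho^4m/j)^j\le2^{-j}$.

The hypercontractive inequality [20, Chapter 9] states that $\|h\|_4^2\le\sum_Z3^{|Z|}\hat h(Z)^2$ for real-valued $h$. Apply it to each entry $h$ of $S_1$. By the triangle inequality,

$$\|S_1\|_2^2\le\|S_1\|_4^2=\Big\|\sum_hh^2\Big\|_2\le\sum_h\|h\|_4^2\le\eta .$$

Finally, $SS^\top-S_0S_0^\top=SS_1^\top+S_1S^\top-S_1S_1^\top$, and the $2$-norm of this function is at most $2\sqrt\eta+\eta\le3\sqrt\eta$. □

**Proposition 3.** *Let $R\le2^{k/20}$. Let $H$ map $\mathbb B^\nu$ to positive semidefinite matrices of a common order at most $R$ and of trace at most $R$. Then the set*

$$B=\big\{b\in\mathbb B^m:\ \mathbb E_u[\mu_b(u)H(u)]\not\succeq-2^{-k/16}I\big\}$$

*has density at most $3\cdot2^{-k/8}$.*

*Proof.* For $b\in B$, let $F(b)=\xi\xi^\top$, where $\xi$ is a unit eigenvector for the least eigenvalue of $\mathbb E_u[\mu_b(u)H(u)]$. For $b\notin B$, let $F(b)=0$. By the definitions of $B$ and $\mu_b$,

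$$-2^{-k/16}\Pr(B)\ \ge\ \mathbb E_{b,u}\big[\mu_b(u)\operatorname{tr}(F(b)H(u))\big]=\mathbb E_u\operatorname{tr}\Big(H(u)\,(T_\rho F)^{\le2k}(\chi(u))\Big).\tag{4}$$

Write $T_\rho F=S_0S_0^\top+\Psi$ as in Lemma 6. Then $(T_\rho F)^{\le2k}=S_0S_0^\top+\Psi^{\le2k}$, and the first summand contributes a nonnegative amount to (4). By Lemma 3,

$$\mathbb E_u\|\Psi^{\le2k}(\chi(u))\|^2=\sum_{|Z|\le2k}\|\hat\Psi(Z)\|^2\le\|\Psi\|_2^2 .$$

Since $\|H(u)\|\le R$, the right-hand side of (4) is at least $-3R^{5/4}2^{-k/4}\ge-3\cdot2^{-3k/16}$. □

The norm of $\mu_b$ is exponentially large, so even a rare vector $b$ could cause a large violation. The next observation controls this effect in terms of the number of variables.

**Proposition 4.** *Let $\mathcal V$ be a linear space of real functions on $\mathbb B^\nu$, and let $\kappa(b)$ be the $2$-norm of the orthogonal projection of $\mu_b$ onto $\mathcal V$. Then $\mathbb E_b\,\kappa(b)^2\le\dim\mathcal V$.*

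*Proof.* If $\|h\|_2=1$, then Lemma 3 and Bessel's inequality give

$$\mathbb E_b\big(\mathbb E_u[\mu_bh]\big)^2=\sum_{|Z|\le2k}\rho^{2|Z|}\big(\mathbb E_u[\chi_Zh]\big)^2\le1 .$$

Sum over an orthonormal basis of $\mathcal V$. □

## 4 Amplification via random polynomial weights

We now let $b$ depend on a second binary vector. Fix an integer $s\ge1$, and put

$$\delta=\rho^4,\qquad\ell=\lfloor\delta^2m/16\rfloor,\qquad\zeta=2\exp\Big(-\frac{\delta^2\ell}{512s^2}\Big).\tag{5}$$

Let $\mathcal E$ be a family of $d\ge1$ subsets of $[\ell]$, each of cardinality $s$. We assume that $\mathcal E$ is *regular*, meaning that every element of $[\ell]$ lies in exactly $sd/\ell$ members. For $x\in\mathbb B^\ell$, define the unit vector

$$\phi(x)=d^{-1/2}(x_Z)_{Z\in\mathcal E}\in\mathbb R^d .$$

We call a sequence $x^1,\dots,x^t$ *separated* if, for each $i$, the squared distance from $\phi(x^i)$ to the span of $\phi(x^1),\dots,\phi(x^{i-1})$ is at least $1-\delta$.

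We use two standard concentration estimates (see, e.g., [3]). First, if $X_0\subseteq\mathbb B^\ell$ has density at least $1/2$, then the points at Hamming distance more than $t$ from $X_0$ have density at most $2e^{-t^2/(2\ell)}$. Second, a standard Gaussian vector $\xi\in\mathbb R^p$ satisfies

$$\Pr\big(\|\xi\|^2>(1+\delta)p\big)\le e^{-\delta^2p/8},\qquad\Pr\big(\|\xi\|^2<(1-\delta)p\big)\le e^{-\delta^2p/4}.\tag{6}$$

**Lemma 7.** *Every subset of $\mathbb B^\ell$ of density greater than $\zeta$ contains a separated sequence of length $\lceil\delta d/8\rceil$.*

*Proof.* We choose the points one at a time. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\phi(x^i)$ chosen so far. Its rank is less than $\delta d/8$. It suffices to show that the points $x$ with $\|\Pi\phi(x)\|^2>\delta$ have density at most $\zeta$.

Since $\mathbb E_x[\phi(x)\phi(x)^\top]=I/d$, we have $\mathbb E_x\|\Pi\phi(x)\|^2\le\delta/8$. Hence $X_0=\{x:\|\Pi\phi(x)\|^2\le\delta/4\}$ has density at least $1/2$. If $x$ and $x'$ differ in $j$ coordinates, regularity gives $\|\phi(x)-\phi(x')\|^2\le4sj/\ell$. Thus $\|\Pi\phi(x)\|\le\sqrt\delta$ for every $x$ within Hamming distance $\delta\ell/(16s)$ of $X_0$. The remaining points have density at most $\zeta$. □

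Let $\Theta$ be an $m\times d$ matrix with independent standard Gaussian entries, and define

$$\tau(x)=\Theta\phi(x),\qquad b(x)=\operatorname{sign}\tau(x)\in\mathbb B^m,\tag{7}$$

with $\operatorname{sign}0=1$. For each fixed $x$, the vector $\tau(x)$ is standard Gaussian and $b(x)$ is uniform.

**Proposition 5** (Amplification)**.** *For each $x\in\mathbb B^\ell$, fix a set $B_x\subseteq\mathbb B^m$ of density at most $e^{-3\delta m}$. Call $x$ exceptional if $b(x)\in B_x$ and $\|\tau(x)\|^2\le(1+\delta)m$. With probability at least $1-2e^{-\delta^3dm/64}$ over $\Theta$, the exceptional points have density at most $\zeta$.*

*Proof.* Let $t=\lceil\delta d/8\rceil$, and fix a separated sequence $x^1,\dots,x^t$. The point $x^i$ is exceptional exactly when $\tau(x^i)$ belongs to

$$\Omega_i=\{\xi\in\mathbb R^m:\ \operatorname{sign}\xi\in B_{x^i},\ \|\xi\|^2\le(1+\delta)m\}.$$

This set has Gaussian measure at most $e^{-3\delta m}$. Bounding the Gaussian density on $\Omega_i$ from below, we obtain

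$$\operatorname{vol}\Omega_i\le(2\pi)^{m/2}e^{(1+\delta)m/2-3\delta m}.$$

Gram–Schmidt orthogonalization of the vectors $\phi(x^i)$ gives $\tau(x^i)=\sum_{j\le i}\lambda_{ij}\xi^j$. Here $\xi=(\xi^1,\dots,\xi^t)$ is standard Gaussian in $\mathbb R^{tm}$, and $\lambda_{ii}^2\ge1-\delta$. The set of vectors $\xi$ for which all the $x^i$ are exceptional therefore has volume at most

$$(1-\delta)^{-tm/2}\prod_{i=1}^t\operatorname{vol}\Omega_i\le(2\pi)^{tm/2}e^{(1+\delta)tm/2-2\delta tm}.$$

Where $\|\xi\|^2\ge(1-\delta)tm$, the density of $\xi$ is at most $(2\pi)^{-tm/2}e^{-(1-\delta)tm/2}$. Together with (6), this shows that all the $x^i$ are exceptional with probability at most

$$e^{-\delta tm}+e^{-\delta^2tm/4}\le2e^{-\delta^2tm/4}.$$

There are at most $2^{\ell t}\le e^{\delta^2tm/16}$ sequences. Hence the probability that some separated sequence of length $t$ consists of exceptional points is at most $2e^{-\delta^2tm/8}\le2e^{-\delta^3dm/64}$. Lemma 7 completes the proof. □

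## 5 The trade-off between variables and constraints

We keep the notation of Sections 3 and 4. The hypergraph $G(\mathcal E,m)$ has nodes $\mathsf x_j$ for $j\in[\ell]$, nodes $\mathsf u_j$ for $j\in[\nu]$, and nodes $\mathsf y_i,\mathsf p_i,\mathsf q_i$ for $i\in[m]$. Its edges are:

- all subsets of cardinality at least two of the sets $\{\mathsf x_j:j\in Z\}\cup\{\mathsf y_i\}$, for $Z\in\mathcal E$ and $i\in[m]$;
- all pairs of distinct nodes in $\{\mathsf y_i,\mathsf p_i,\mathsf q_i,\mathsf u_{a(i,1)},\dots,\mathsf u_{a(i,6)}\}$, for $i\in[m]$.

The edges of the first kind form a multiplication hypergraph in the sense of [7, Section 4.1]. The hypergraph $G(\mathcal E,m)$ has rank $s+1$, at most $4m$ nodes, and between $dm$ and $(2^{s+1}+36)dm$ edges. We set $\varepsilon_0=10^{-22}$.

**Theorem 1.** *Fix $s\ge1$, let $c_0=\delta^4/(10^5s^2)$, and let $m$ be sufficiently large. Let $\mathcal E$ be any regular family of $d\ge1$ subsets of $[\ell]$ of cardinality $s$. Every formulation of $\mathrm{MP}_{G(\mathcal E,m)}$ with error at most $\varepsilon_0$, at most $2^{c_0m}$ variables, and blocks of order at most $2^{c_0m}$ has more than $2^{c_0dm}$ blocks.*

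*Proof.* Write $G=G(\mathcal E,m)$. Consider a formulation $\pi,Q_1,\dots,Q_N$ with $D\le2^{c_0m}$ variables and $N\le2^{c_0dm}$ blocks of order at most $2^{c_0m}$. We show that its error exceeds $\varepsilon_0$.

With $z\in\mathcal S_G$ we associate the sign vectors $x,u,y$ given by $x_j=1-2z_{\mathsf x_j}$, $u_j=1-2z_{\mathsf u_j}$ and $y_i=1-2z_{\mathsf y_i}$. Define the penalties

$$p_i(z)=\Big(z_{\mathsf y_i}+\sum_{j=1}^6z_{\mathsf u_{a(i,j)}}-2z_{\mathsf p_i}-4z_{\mathsf q_i}\Big)^2\in[0,49].$$

If $y_i\ne\chi_i(u)$, the expression in parentheses is odd, and so $p_i(z)\ge1$. If $y_i=\chi_i(u)$, exactly one choice of $z_{\mathsf p_i},z_{\mathsf q_i}$ makes $p_i(z)=0$. Hence each pair $(x,u)$ determines a point $z(x,u)\in\mathcal S_G$ with $y=\chi(u)$ and with all penalties zero.

Choose $w(x,u)\in\bigcap_jQ_j$ such that $\pi(w(x,u))=z(x,u)$. Let $W$ be the set of these points, and let $\mathcal A$ be its affine hull. Put $Q'_j=Q_j\cap\mathcal A$.

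*Step 1: choice of the weights.* Apply Lemma 1 to $Q'_j$ and $W$, obtaining matrices $H_j(w)$. For each $x$, apply Proposition 3 to the map $u\mapsto H_j(w(x,u))$. This is allowed because $2^{c_0m}+1\le2^{k/20}$. We obtain a set $B_{j,x}\subseteq\mathbb B^m$ of density at most $3\cdot2^{-k/8}\le e^{-3\delta m}$.

Let $\mathcal V_x$ be the space of the functions $u\mapsto g(w(x,u))$ with $g$ affine. It has dimension at most $D+1$ and does not depend on $j$. Let $\kappa_x(b)$ be the norm associated with $\mathcal V_x$ in Proposition 4.

All these objects are fixed before we draw $\Theta$ in (7). We claim that some $\Theta$ satisfies the following conditions:

(a) $\|\tau(x)\|^2\le(1+\delta)m$ for all $x$;

(b) $\langle\tau(x),\chi(u)\rangle\le\rho m/8$ for all $x$ and $u$;

(c) $\mathbb E_x\sum_i|\tau_i(x)|\ge m/2$;

(d) $\mathbb E_x\,\kappa_x(b(x))^2\le2(D+1)$;

(e) for every $j$, the set $\{x:b(x)\in B_{j,x}\}$ has density at most $\zeta$.

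By (5) and (6), condition (a) fails with probability at most $2^\ell e^{-\delta^2m/8}=o(1)$. Each inner product in (b) is a centered Gaussian of variance $m$, and $\ell+\nu\le\rho^2m/128$. Hence (b) fails with probability at most $2^{\ell+\nu}e^{-\rho^2m/128}=o(1)$.

The random variables $\mathbb E_x|\tau_i(x)|$, $i\in[m]$, are independent, with mean $\sqrt{2/\pi}>3/4$ and variance at most one. By Chebyshev's inequality, (c) fails with probability at most $16/m$. By Proposition 4 and Markov's inequality, (d) fails with probability at most $1/2$.

Finally, by Proposition 5, the probability that (a) holds and (e) fails is at most $2Ne^{-\delta^3dm/64}=o(1)$. This proves the claim, and we fix such a $\Theta$.

*Step 2: the objective.* Let

$$f=\langle\tau(x),y\rangle-\frac{16}\rho\sum_{i=1}^mp_i(z).$$

Every nonconstant monomial in the multilinear expansion of $f$ corresponds to a node or an edge of $G$. We may therefore regard $f$ as an affine function on the space of $\mathrm{MP}_G$. Since $2|t|-16/\rho\le\rho t^2/16$ for all real $t$, every point of $\mathcal S_G$ satisfies

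$$\tau_i(x)y_i-\frac{16}\rho p_i(z)\le\tau_i(x)\chi_i(u)+\frac\rho{16}\tau_i(x)^2 .$$

We sum over $i$ and use (a) and (b). Condition (a) also gives $\langle\tau(x),y\rangle\ge-2m$, and thus $f\ge-2m-784m/\rho$ on $\mathcal S_G$. Consequently,

$$\max_{\mathrm{MP}_G}f\le\frac{\rho m}4,\qquad\max_{\mathrm{MP}_G}f-\min_{\mathrm{MP}_G}f\le\frac{800m}\rho.\tag{8}$$

*Step 3: a nearly feasible point.* Define

$$\hat w=\mathbb E_{x,u}\big[\mu_{b(x)}(u)\,w(x,u)\big].$$

By (2), this is an affine combination of points of $W$. Using (2) and (c), we obtain

$$f(\pi(\hat w))=\mathbb E_x\langle\tau(x),\rho\,b(x)\rangle\ge\frac{\rho m}2.\tag{9}$$

Fix $j$, and let $g$ be affine with $g\ge0$ on $Q'_j$ and $\max_Wg=1$. Put $e(x)=\mathbb E_u[\mu_{b(x)}(u)g(w(x,u))]$, so that $g(\hat w)=\mathbb E_x\,e(x)$. If $b(x)\notin B_{j,x}$, then, with $Y$ as in Lemma 1,

$$e(x)=\operatorname{tr}\Big(Y\,\mathbb E_u\big[\mu_{b(x)}(u)H_j(w(x,u))\big]\Big)\ge-2^{-k/16}.$$

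For every $x$, the function $u\mapsto g(w(x,u))$ lies in $\mathcal V_x$ and takes values in $[0,1]$. Hence $|e(x)|\le\kappa_x(b(x))$. By (d), (e) and the Cauchy–Schwarz inequality,

$$g(\hat w)\ge-2^{-k/16}-\sqrt{2\zeta(D+1)}.\tag{10}$$

*Step 4: a feasible point.* Let $\theta=\rho/100$. We have $D\le2^{c_0m}$, $k/16\ge50\delta m$, and $\sqrt\zeta=O(\exp(-\delta^4m/(16384s^2)))$. By the choice of $c_0$, the right-hand side of (10) multiplied by $D+1$ tends to zero. For large $m$ we thus have $g(\hat w)\ge-\theta/(D+1)$.

The point $\bar w$ of Lemma 2 depends only on $W$. Therefore $w^*=(1-\theta)\hat w+\theta\bar w$ belongs to every $Q'_j$. The penalties vanish on $\pi(W)$, so $f(\pi(\bar w))\ge-2m$. By (9),

$$f(\pi(w^*))\ge(1-\theta)\frac{\rho m}2-\frac{\rho m}{50}\ge\frac{\rho m}4+\frac{\rho m}5 .$$

By (8), the error of the formulation is at least $\rho^2/4000>\varepsilon_0$. □

Our main result follows.

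**Theorem 2** (Trade-off Theorem)**.** *For every $r\ge2$ there is $c>0$ such that the following holds for all sufficiently large $n$. Every formulation of $\mathrm{MP}^{n,r}$ with error at most $\varepsilon_0$, at most $2^{cn}$ variables, and blocks of order at most $2^{cn}$ has at least $2^{cn^r}$ blocks. For every fixed $\varepsilon\in(0,\varepsilon_0]$, the least number of blocks in such a formulation with error at most $\varepsilon$ is $2^{\Theta(n^r)}$.*

*Proof.* Let $s=r-1$ and $m=\lfloor n/4\rfloor$, and let $\mathcal E$ consist of all subsets of $[\ell]$ of cardinality $s$. Then $G(\mathcal E,m)$ has rank $r$ and at most $n$ nodes, and $dm=\Omega(n^r)$. The lower bound follows from Proposition 1 and Theorem 1. The upper bound follows from Proposition 2. □

Sparser hypergraphs can show the same behavior, with the number of edges as the exponent.

**Corollary 1.** *For every $r\ge2$ there is $c>0$ such that the following holds for all large $n$ and all $q$ with $n^2\le q\le n^r$. There is a hypergraph $G$ of rank $r$, with $n$ nodes and $\Theta(q)$ edges, for which the least number of blocks is $2^{\Theta(q)}$ among the formulations of $\mathrm{MP}_G$ with error at most $\varepsilon_0$, at most $2^{cn}$ variables, and blocks of order at most $2^{cn}$.*

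*Proof.* Take $s$ and $m$ as above. Under cyclic shifts of $[\ell]$, each orbit of sets of cardinality $s$ is regular and has at most $\ell$ members. Add orbits to $\mathcal E$ until $d\ge\min\{q/n,\binom\ell s\}$. Then $d=\Theta(q/n)$. Add isolated nodes to $G(\mathcal E,m)$ until it has $n$ nodes, and apply Theorem 1 and Propositions 1 and 2. □

### 5.1 Consequences of the Trade-off Theorem for facet multiplication

We now consider polynomials in the $n$ node variables, and we reduce products using $z_v^2=z_v$. Let $\mathcal G$ be a set of polynomials that are nonnegative on $\{0,1\}^n$, and let $r\le t\le n$. In the space of $\mathrm{MP}^{n,t}$, impose the linearization of

$$h^2g\ge0\qquad\forall g\in\mathcal G\cup\{1\},\quad\forall h\text{ with }2\deg h+\deg g\le t.$$

We denote the projection of this set onto the space of $\mathrm{MP}^{n,r}$ by $\mathrm{Las}_t(\mathcal G)$. It is the Lasserre relaxation of degree $t$ built on the valid inequalities $\mathcal G$. Members of $\mathcal G$ of degree greater than $t$ play no role.

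**Corollary 2.** *For every $r\ge2$ there is $c'>0$ such that, for all large $n$, the relaxation $\mathrm{Las}_t(\mathcal G)$ has error greater than $\varepsilon_0$ whenever $r\le t\le c'n$ and $|\mathcal G|\le2^{c'n^r}$.*

*Proof.* For a fixed $g$, the constraints state that one matrix, indexed by the monomials of $h$, is positive semidefinite. Thus there are at most $|\mathcal G|+1$ blocks. Their orders and the number of variables are at most $\sum_{i\le t}\binom ni$, which is at most $2^{cn}$ if $c'$ is small. Theorem 2 applies. □

A *facet polynomial* of a hypergraph $G$ is the polynomial $\alpha-\sum_va_vz_v-\sum_ea_e\prod_{v\in e}z_v$ associated with a facet $az\le\alpha$ of $\mathrm{MP}_G$. We fix one scaling for each facet. In the next theorem all hypergraphs have their nodes among the $n$ given ones, and a hypergraph without edges has rank one.

**Theorem 3.** *For every $r\ge3$ there is $\gamma>0$ such that the following holds for all large $n$. Let $\mathcal G$ consist of:*

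*(i) all products of at most $\gamma n/\log n$ facet polynomials of hypergraphs of rank at most $r-1$;*

*(ii) all products of facet polynomials of pairwise node-disjoint hypergraphs of rank at most $r-1$, with one factor from each;*

*(iii) all products of at most $n$ facet polynomials of hypergraphs of rank at most $r-2$;*

*(iv) all facet polynomials of hypergraphs of rank at most $r$ with at most $\gamma n^r/\log n$ edges.*

*Then the relaxation $\mathrm{Las}_{\lfloor\gamma n\rfloor}(\mathcal G)$ of $\mathrm{MP}^{n,r}$ has error greater than $\varepsilon_0$.*

*Proof.* A $0/1$-polytope of dimension $q\ge1$ has at most $2(q-1)!+2(q-1)$ facets [11]. A set of $p\le n$ nodes has at most $p^j$ nonempty subsets of cardinality at most $j$. Hence the hypergraphs of rank at most $j$ on this set have $2^{O(p^j\log n)}$ facet polynomials in total. All implied constants in this proof depend only on $r$.

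It follows that family (i) has $2^{O(\gamma n^r)}$ members and family (iii) has $2^{O(n^{r-1}\log n)}$ members. In (ii) there are at most $(n+1)^n$ choices of disjoint node sets, and their cardinalities $p_i$ satisfy $\sum_ip_i^{r-1}\le n^{r-1}$. So this family also has $2^{O(n^{r-1}\log n)}$ members. In (iv) there are $2^{O(\gamma n^r)}$ hypergraphs, each with $2^{O(\gamma n^r)}$ facets. For small $\gamma$ and large $n$, Corollary 2 applies. □

The products of $n$ factors $z_v$ or $1-z_v$ give an exact formulation in degree $n$ [25]. The degree in Theorem 3 is therefore optimal up to a constant factor, and the number of factors in (i) is optimal up to a factor $O(\log n)$.

**Example 2.** *Let $r=3$. In [7, Example 6], facets of $\mathrm{MP}^{n,3}$ are obtained by multiplying triangle inequalities by $z_v$ or $1-z_v$. Suppose that we instead use every facet of the Boolean quadric polytope, multiply up to $\gamma n/\log n$ of them at a time with arbitrary overlaps, and allow square multipliers up to total degree $\gamma n$. By Theorem 3, for large $n$ there is still a cubic objective whose maximum is overestimated by more than a fraction $\varepsilon_0$ of its range. This also holds for any cutting plane method that selects from these inequalities, however well it separates them.* ◇

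## 6 Concluding remarks

For fixed degree $r\ge2$ and small constant error, we have determined the order of the logarithm of the number of constraints needed to approximate $\mathrm{MP}^{n,r}$, when the number of variables and the order of each constraint are at most $2^{cn}$. It is proportional to the dimension of the polytope.

Several questions remain open. For exact formulations under the same limits, our lower bound $2^{\Omega(n^r)}$ and the facet bound $2^{O(n^r\log n)}$ differ by a logarithmic factor in the exponent. A similar factor separates the bounds on the number of factors in Theorem 3(i). Our constants are very small, and we do not know how the number of constraints falls as the number of variables grows from $2^{cn}$ to $2^n$. Finally, the hard objectives are random and have coefficients of both signs. It would be useful to know which structured classes of objectives avoid the trade-off.
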